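# Sharp Convergence Exponents for Adaptive Heterogeneous Learning in Stochastic Routing Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— Krichene, Krichene, Dong and Bayen showed that distributed stochastic mirror descent with learning rates $\theta_m t^{-\alpha_m}$, $\alpha_1\le\dots\le\alpha_M$, has expected potential gap $\mathcal O(t^{-\min(\alpha_1,1-\alpha_M)}\ln t)$. We let each gain $\theta_m$ be an adaptive, non-monotone process with increments $\mathcal O(t^{-\beta})$. For non-smooth convex potentials and smooth regularizers, we prove that the last iterate converges in expectation on every instance if and only if $\beta>\alpha_{M-1}-\alpha_1$. The exact worst-case exponent is then**

$$\min\Big\{\alpha_1,\ 1-\alpha_M,\ \tfrac12(\beta-\alpha_{M-1}+\alpha_1)\Big\}.$$

**Thus the cost of adaptation is set by the separation between the fastest and the second slowest population. Two populations converge however far apart their time scales are, while three can stall. For constant gains we obtain the exact rate, including the logarithm. For deterministic, nonincreasing, square-summable rates, we show that almost sure convergence is guaranteed exactly when $\sum_t\min_m\eta^m_t=\infty$.**

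## I. INTRODUCTION

In a routing game, populations of drivers or packets share a network, and each population revises its routes from the delays it observes. The equilibria minimize a convex potential. Learning is therefore a descent on this potential, in which each population controls one block of variables and chooses its own learning rate.

Krichene et al. [10] studied this process when delays are noisy and each population runs mirror descent. For a common sequence of learning rates they proved almost sure convergence. Their main theorem concerns heterogeneous rates $\eta^m_t=\theta_mt^{-\alpha_m}$ with $0<\alpha_1\le\dots\le\alpha_M<1$. Using the method of Shamir and Zhang [16], it gives

$$\mathbb E[f(x^{(t)})]-f^\star=\mathcal O\big((t^{-(1-\alpha_M)}+t^{-\alpha_1})\ln t\big).$$

For a single sequence of learning rates, the last iterate is now well understood. Zamani and Glineur [17] found exact deterministic bounds, and Liu and Zhou [11] treated stochastic mirror descent on general domains. Beretta et al. [2], [3], [4] determined when logarithmic losses occur in fixed dimension, and Ou and Wang [13] studied AdaGrad.

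Less is known when rates differ between blocks. Chen and Lu [5] allow constant player-specific rates in smooth congestion games. Variable metric theory, as in Combettes and Vũ [6], asks for summable increases of the metric. Reddi et al. [14] showed that non-monotone adaptive rates can prevent convergence.

In this article, each population keeps its own time scale $t^{-\alpha_m}$ but may retune its gain at every step, by $\mathcal O(t^{-\beta})$, using everything observed so far. The regret bound of [10] would charge such a population for the variation of $1/\eta^m_t$, and gives nothing unless $\beta>\alpha_m$. We show that the true threshold is $\beta>\gamma$, where

$$\gamma=\alpha_{M-1}-\alpha_1 .$$

Our main result, Theorem 2, bounds the expected gap by a multiple of

$$R(t)=t^{-(1-\alpha_M)}+t^{-\alpha_1}\ln t+t^{-(\beta-\gamma)/2}\big(1+(\alpha_M-\alpha_{M-1})\ln t\big).\tag{1}$$

Theorem 3 shows that this bound is tight, except possibly for the last logarithm. Theorem 1 extends the almost sure result of [10] to heterogeneous rates, with an exact criterion. Theorems 1 and 2 assume regularizers with Lipschitz gradients, such as the one used in the experiments of [10]. For constant gains we need no such assumption. Corollary 1 removes the logarithm from the term $t^{-(1-\alpha_M)}$, and also dispenses with bounded divergences.

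Our proofs use Moreau envelopes as Lyapunov functions, following Davis and Drusvyatskiy [8]. Bregman and variable metric versions appear in [18] and [1]. Shrinking the envelope parameter to reach the last iterate is the approach of Condat and Richtárik [7], who credit an observation of Grimmer and Shen. We combine two envelopes. The first follows the changing metric and limits how far each population moves. The second runs on the clock of the slowest population, in the spirit of two-time-scale stochastic approximation [9], and is the reason $\alpha_M$ does not appear in $\gamma$.

Section II gives the model and Section III the envelope inequalities. Section IV proves the upper bounds, and Section V constructs the matching examples.

## II. THE ROUTING GAME AND THE LEARNING MODEL

### A. Equilibria and the potential

There are $M\ge2$ populations. Population $m$ splits its mass over a given set of paths, and $\mathcal X_m$ is the resulting simplex of flows. Edge $e$ has a load $\phi_e(x)$ and a nondecreasing congestion function $c_e$. The vector of path losses is a subgradient of the convex Rosenthal potential

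$$f(x)=\sum_e\int_0^{\phi_e(x)}c_e(u)\,du .$$

For continuous $c_e$, its minimizers are the Wardrop equilibria.

As in [10], the results are stated for any convex $f:\mathbb R^d\to\mathbb R$ and any product $\mathcal X=\times_m\mathcal X_m$ of compact convex sets. Each block has a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We write $f^\star$ for the minimum over $\mathcal X$ and $\mathcal X^\star$ for the set of minimizers, and we fix $x^\star\in\mathcal X^\star$.

### B. Learning model

Let $(\mathcal F_t)$ be a filtration, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_{t-1}]$. The point $x^{(1)}$ is deterministic. At time $t$ the populations observe an $\mathcal F_t$-measurable vector $\hat\ell^{(t)}$ with $\ell^{(t)}:=\mathbb E_t\hat\ell^{(t)}\in\partial f(x^{(t)})$. They choose $\mathcal F_t$-measurable rates $\eta^m_t>0$ and apply distributed stochastic mirror descent (DSMD):

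$$x^{(t+1)}_m=\arg\min_{x_m\in\mathcal X_m}\ \langle\hat\ell^{(t)}_m,x_m\rangle+\frac1{\eta^m_t}D_{\psi_m}(x_m,x^{(t)}_m).$$

Here $D_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. Let $F_t=f(x^{(t)})-f^\star$ and $\bar F_t=\mathbb EF_t$. The first assumption is that of [10], and is in force throughout.

*Assumption 1:* On $\mathcal X_m$ we have $\frac{\mu_m}2\|x-y\|^2\le D_{\psi_m}(x,y)\le D_m$. Moreover $\mathbb E\|\hat\ell^{(t)}_m\|_*^2\le G^2$ for all $m,t$.

*Assumption 2:* Each $\nabla\psi_m$ is $L_m$-Lipschitz on $\mathcal X_m$.

Under Assumption 2 we have $D_{\psi_m}(x,y)\le\frac{L_m}2\|x-y\|^2$, and we enlarge $D_m$ to be at least $\frac{L_m}2\operatorname{diam}(\mathcal X_m)^2$. Set $D=\sum_mD_m$ and $\Gamma=\sum_mG^2/\mu_m$.

*Assumption 3:* $\eta^m_t=\theta^m_tt^{-\alpha_m}$ with $0<\alpha_1\le\dots\le\alpha_M<1$. For some $K\ge1$ and $\beta\in(0,1]$, almost surely for all $m,t$,

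$$K^{-1}\le\theta^m_t\le K,\qquad|\theta^m_{t+1}-\theta^m_t|\le Kt^{-\beta}.$$

Constant gains satisfy Assumption 3 with $\beta=1$. An adaptive example is the clipped RMSProp rule $\theta^m_t=(1+v^m_t)^{-1/2}$, where $v^m_t=(1-t^{-\beta})v^m_{t-1}+t^{-\beta}\min\{1,\|\hat\ell^{(t)}_m\|_*^2\}$.

## III. ENVELOPES FOR DISTRIBUTED STOCHASTIC MIRROR DESCENT

We use two known results. The first is the mirror step inequality ([12, Lemma 2.1], [10, eq. (11)]). On every sample path and for all $y_m\in\mathcal X_m$,

$$\eta^m_t\langle\hat\ell^{(t)}_m,x^{(t)}_m-y_m\rangle\le D_{\psi_m}(y_m,x^{(t)}_m)-D_{\psi_m}(y_m,x^{(t+1)}_m)+\frac{(\eta^m_t)^2}{2\mu_m}\|\hat\ell^{(t)}_m\|_*^2.\tag{2}$$

The second is the Robbins–Siegmund theorem [15]. Let $W_t,\Delta_t,r_t\ge0$ be $\mathcal F_{t-1}$-measurable, with $\mathbb E_tW_{t+1}\le W_t-\Delta_t+r_t$ and $\sum_tr_t<\infty$ a.s. Then almost surely $W_t$ converges and $\sum_t\Delta_t<\infty$.

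### A. A weighted Bregman envelope

For $\sigma\in(0,\infty)^M$, define

$$B_\sigma(y,x)=\sum_m\frac{D_{\psi_m}(y_m,x_m)}{\sigma^m},\qquad\Phi(x,\sigma)=\min_{y\in\mathcal X}\{f(y)-f^\star+B_\sigma(y,x)\}.$$

The minimizer is unique and measurable in $(x,\sigma)$, and $\Phi$ is nonincreasing in each $\sigma^m$. For $g\in\partial f(x)$,

$$0\le\Phi(x,\sigma)\le B_\sigma(x^\star,x),\qquad0\le f(x)-f^\star-\Phi(x,\sigma)\le\sum_m\frac{\sigma^m\|g_m\|_*^2}{2\mu_m}.\tag{3}$$

The middle two inequalities follow by taking $y=x^\star$ and $y=x$. The last follows from $f(y)\ge f(x)+\langle g,y-x\rangle$ and Young's inequality. Taking all $\sigma^m=1$ gives $\bar F_t\le D+\Gamma/2$.

### B. A fundamental inequality

The rate $\eta_t$ may depend on $\hat\ell^{(t)}$, so we compare it with a predictable proxy. Let $\zeta_t\in(0,\infty)^M$ be $\mathcal F_{t-1}$-measurable, and let $s_t\ge\frac12$ and $b_t>0$ be deterministic. Call $(\zeta_t,s_t,b_t)$ *admissible* on an interval of times if, on that interval, almost surely for all $m$,

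$$\zeta^m_t\le b_t,\qquad(\eta^m_t)^2+4s_t(\eta^m_t-\zeta^m_t)^2\le b_t\zeta^m_t,\tag{4}$$

$$s_{t+1}\zeta^m_{t+1}\ge(s_t-\tfrac12)\zeta^m_t.\tag{5}$$

Write $W_t=\Phi(x^{(t)},s_t\zeta_t)$ and $\bar W_t=\mathbb EW_t$. Let $\Gamma_t=\mathbb E_t\sum_m\|\hat\ell^{(t)}_m\|_*^2/\mu_m$, so that $\mathbb E\Gamma_t\le\Gamma$. The next two propositions are proved in the Appendix.

**Proposition 1:** Consider an admissible triple, and let $s=\max\{s_t,1\}$.

(i) For every $\mathcal F_{t-1}$-measurable $y\in\mathcal X$,

$$\mathbb E_tB_{\zeta_t}(y,x^{(t+1)})\le\Big(1+\frac1{2s}\Big)B_{\zeta_t}(y,x^{(t)})+f(y)-f(x^{(t)})+\frac{b_t\Gamma_t}2.$$

(ii) $\mathbb E_tW_{t+1}\le W_t-\Delta_t+r_t$, where $\Delta_t=(F_t-\Phi(x^{(t)},s\zeta_t))/s\ge0$, and $r_t\ge0$ is $\mathcal F_{t-1}$-measurable with $\mathbb Er_t\le2\Gamma b_t/s_t$.

(iii) Under Assumption 2, $\Delta_t\ge W_t^2\min_m\zeta^m_t/(4D)$.

**Proposition 2:** For a triple admissible on $[\tau,T]$, with $\tau<T$,

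$$\bar F_T\le\bar W_\tau+2\Gamma\sum_{t=\tau}^{T-1}\frac{b_t}{s_t}+\frac{\Gamma s_Tb_T}2.$$

If Assumption 2 holds and all $\zeta^m_t$ are at least a constant $a>0$, then $\bar W_\tau$ may be replaced by $4D/(a(T-\tau))$.

## IV. CONVERGENCE GUARANTEES OF HETEROGENEOUS DSMD

### A. Convergence under deterministic rates

**Corollary 1:** Let the rates be deterministic and let $T\ge2$. Put $h_1=1$, $h_{t+1}=h_t\min_m(\eta^m_{t+1}/\eta^m_t)$ and $H_t=\sum_{i=t}^Th_i$. Then

$$\bar F_T\le\frac{2B_{\eta_1}(x^\star,x^{(1)})}{H_1}+4\Gamma\sum_{t=1}^T\frac{h_t}{H_t}\max_m\eta^m_t.$$

In particular, for $\eta^m_t=\theta_mt^{-\alpha_m}$ we have $\bar F_T=\mathcal O(T^{-(1-\alpha_M)}+T^{-\alpha_1}\ln T)$.

*Proof:* Take $\zeta_t=\eta_t$, $b_t=\max_m\eta^m_t$ and $s_t=H_t/(2h_t)$. Then (4) is clear, and (5) holds because $s_t-\frac12=s_{t+1}h_{t+1}/h_t$. Apply Proposition 2 with $\tau=1$, and bound $W_1$ by (3).

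For polynomial rates, $h_t=t^{-\alpha_M}$ and $H_t\ge(T-t+1)T^{-\alpha_M}$. The terms with $t>T/2$ sum to $\mathcal O(T^{-\alpha_1}\ln T)$. The others sum to $\mathcal O(T^{\alpha_M-1}\sum_{t\le T}t^{-\alpha_1-\alpha_M})$, which is $\mathcal O(T^{\alpha_M-1}+T^{-\alpha_1}\ln T)$. ∎

This proof does not use the bounds $D_m$, and it needs $\psi_m$ to be differentiable only at the iterates. It therefore also covers the unregularized entropy.

### B. An exact criterion for almost sure convergence

**Theorem 1:** Let the rates be deterministic, nonincreasing and square-summable. If $\sum_t\min_m\eta^m_t=\infty$, then $d(x^{(t)},\mathcal X^\star)\to0$ a.s. on every instance satisfying Assumptions 1 and 2. If the sum is finite, convergence fails for some convex potential, with Euclidean regularizers and no noise.

*Proof:* Suppose the sum diverges, and fix $\kappa\in(0,1)$. Set

$$\zeta^m_t=\eta^m_t+t^{-2},\qquad b_t=\max_m\eta^m_t+\frac2t,\qquad\rho_t=\frac{b_t}{b_{t+1}}\prod_m\frac{\zeta^m_t}{\zeta^m_{t+1}}.$$

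Every factor of $\rho_t$ is at least one. Consider only times large enough that $b_t\le\kappa/2$, and define a positive sequence by $h_{t+1}=(1-b_t/\kappa)h_t/\rho_t$. Then $h_t/b_t-h_{t+1}/b_{t+1}\ge h_t/\kappa$, so $H_t:=\sum_{i\ge t}h_i\le\kappa h_t/b_t$. Hence $s_t:=H_t/(2h_t)$ satisfies

$$\tfrac12\le s_t\le\frac\kappa{2b_t}\le\frac t4.$$

Condition (5) holds as in Corollary 1. Condition (4) holds because

$$(\eta^m_t)^2+4s_tt^{-4}\le\zeta^m_t(\zeta^m_t+1/t)\le b_t\zeta^m_t.$$

Next,

$$\frac1{2s_t}=\frac{h_t}{H_t}\le\ln\frac{H_t}{H_{t+1}}\le\ln\frac{s_t}{s_{t+1}}+\ln\rho_t+\frac{2b_t}\kappa.$$

Summed over $n\le t<2n$, the logarithms telescope to $\mathcal O(\ln n)$. Therefore

$$\sum_{n\le t<2n}b_t/s_t=\mathcal O(b_n\ln n+nb_n^2).$$

Since $b_t$ is nonincreasing and square-summable, $b_n=\mathcal O(n^{-1/2})$ and $\sum_j2^jb_{2^j}^2<\infty$. Thus $\sum_tb_t/s_t<\infty$.

By Proposition 1 and the Robbins–Siegmund theorem, almost surely $W_t$ converges and $\sum_tW_t^2\min_m\eta^m_t<\infty$. So $W_t\to0$. The subgradients of $f$ are bounded on $\mathcal X$, so (3) gives $F_t-W_t\le C_fs_tb_t\le C_f\kappa$, with $C_f$ independent of $\kappa$. Letting $\kappa\to0$ along a sequence gives $F_t\to0$ a.s. Compactness then gives $d(x^{(t)},\mathcal X^\star)\to0$.

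Now suppose $S=\sum_t\min_m\eta^m_t<\infty$. Take $\mathcal X_m=[-1,1]$, $x^{(1)}=0$ and $f(x)=\max_mx_m/(2S)$. When all coordinates are equal, the vector with entries

$$\ell^{(t)}_m=\frac1{2S}\cdot\frac{1/\eta^m_t}{\sum_k1/\eta^k_t}$$

is a subgradient. It lowers every coordinate by the same amount, which is at most $\min_m\eta^m_t/(2S)$. The coordinates therefore stay equal and at least $-\frac12$, while the minimizer is $(-1,\dots,-1)$. ∎

### C. Convergence in the adaptive heterogeneous case

In this subsection, $C$ denotes constants depending only on $M$ and on the constants and exponents in Assumptions 1–3. They do not depend on the dimension.

**Theorem 2:** Under Assumptions 1–3, $\mathbb E[f(x^{(t)})]-f^\star\le CR(t)$ for all $t\ge2$, where $R$ is given by (1).

*Proof:* Since $\bar F_t\le D+\Gamma/2$, we may assume $\beta>\gamma$ and consider a horizon $T$ larger than a constant $T_0$. All times in Steps 1–4 lie in $[T/2,T]$. Put

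$$\bar\eta_m=T^{-\alpha_m},\qquad\varepsilon=\bar\eta_1+T^{-(\beta-\gamma)/2},\qquad\bar F_{\max}=\max_{T/2\le t\le T}\bar F_t,$$

and take $\zeta_t=\eta_{t-1}$. Choose $n=\lfloor cT^\beta\rfloor\ge1$, with a constant $c>0$ small enough that

$$\bar\eta_m/K\le\zeta^m_t\le C\bar\eta_m,\qquad|\eta^m_t/\zeta^m_t-1|\le\frac1{4n}.\tag{6}$$

By the definition of $\gamma$,

$$\frac{\bar\eta_1}{n\bar\eta_{M-1}}\le C\varepsilon^2,\qquad\frac1n\le C\varepsilon.\tag{7}$$

*Step 1: a first bound.* Let $b_t=C\bar\eta_1$. Every sequence $s_t\in[1,n]$ with $s_{t+1}\ge s_t-\frac14$ is then admissible. Indeed, (6) gives

$$(\eta^m_t)^2+4n(\eta^m_t-\zeta^m_t)^2\le2(\zeta^m_t)^2,\qquad s_{t+1}\zeta^m_{t+1}\ge(s_{t+1}-\tfrac14)\zeta^m_t.$$

Apply Proposition 2 with $s_t=\min\{n,1+(T-t)/4\}$. For $T/2\le\tau<T$, this gives

$$\bar F_T\le\min\Big\{\bar F_\tau,\frac C{(T-\tau)\bar\eta_M}\Big\}+C\bar\eta_1\Big(\frac{T-\tau}n+\ln T\Big).\tag{8}$$

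Optimizing $\tau$ here would give a threshold of $\alpha_M-\alpha_1$. The remaining steps lower it to $\gamma$.

*Step 2: displacement within a window.* Now let $W_t$ be the envelope for $s_t\equiv n$. By Proposition 1(ii), there is a constant $C_0$ such that

$$\pi_t:=\bar W_t-\bar W_{t+1}+C_0\bar\eta_1/n\ \ge\ (\bar F_t-\bar W_t)/n\ \ge\ 0.$$

Fix integers $1\le k\le N\le T/(6n)$. The constants in Steps 2–4 do not depend on them. For $0\le j\le N$, let $a_j=T-(2(N-j)+1)n$, and let $\tau_j$ minimize $\pi_t$ over $[a_j,a_j+n)$. These times are deterministic, and $n\le\tau_{j+1}-\tau_j\le3n$. For $j<N$, define

$$p_j=1+\frac1{\bar\eta_1}\sum_{t=a_j}^{a_j+3n-1}\pi_t.$$

Each time occurs in at most two of these sums, and $0\le\bar W_t\le\bar F_{\max}$. Telescoping gives

$$\sum_{i=j}^{N-1}p_i\le C(N-j)+2\bar F_{\max}/\bar\eta_1.\tag{9}$$

For $\tau_j\le t\le\tau_{j+1}$, the choice of $\tau_j$ gives

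$$\bar F_{\tau_j}-\bar F_t\le n\pi_{\tau_j}+\bar W_{\tau_j}-\bar W_t\le2\bar\eta_1p_j.$$

Let $V_t=\mathbb EB_{\zeta_t}(x^{(\tau_j)},x^{(t)})$, so that $V_{\tau_j}=0$. By (6), $B_{\zeta_{t+1}}\le(1-\frac1{4n})^{-1}B_{\zeta_t}$. Proposition 1(i) with $y=x^{(\tau_j)}$ then gives

$$V_{t+1}\le(1+1/n)V_t+C\bar\eta_1p_j.$$

The window has at most $3n$ steps, so $V_t\le Cn\bar\eta_1p_j$. By strong convexity, for every $m$ and $\tau_j\le t\le\tau_{j+1}$,

$$\mathbb E\|x^{(t)}_m-x^{(\tau_j)}_m\|^2\le Cn\bar\eta_m\bar\eta_1p_j.\tag{10}$$

*Step 3: regret on the clock of population $M$.* Let $y\in\mathcal X$ be $\mathcal F_{\tau_j-1}$-measurable. We claim that

$$\mathbb E\sum_{t=\tau_j}^{\tau_{j+1}-1}\zeta^M_t\big(f(x^{(t)})-f(y)\big)\le\mathbb E\big[D_{\psi_M}(y_M,x^{(\tau_j)}_M)-D_{\psi_M}(y_M,x^{(\tau_{j+1})}_M)\big]+Cn\bar\eta_M\varepsilon p_j.\tag{11}$$

Write

$$\rho^m_t=\zeta^M_t/\zeta^m_t,\qquad d^m_t=D_{\psi_m}(y_m,x^{(t)}_m)-D_{\psi_m}(y_m,x^{(\tau_j)}_m).$$

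On the left of (2), replace $\eta^m_t$ by $\zeta^m_t$. By (6), this costs at most $C\zeta^m_t\|\hat\ell^{(t)}_m\|_*/n$. Multiply by $\rho^m_t$, sum over $m$ and take expectations. Since $\zeta_t$ is $\mathcal F_{t-1}$-measurable and $f$ is convex,

$$\mathbb E\,\zeta^M_t\big(f(x^{(t)})-f(y)\big)\le\sum_m\mathbb E\,\rho^m_t(d^m_t-d^m_{t+1})+C\bar\eta_M(\bar\eta_1+1/n).$$

The last term is at most $C\bar\eta_M\varepsilon$ by (7). Now sum over the window. The terms with $m=M$ telescope, because $\rho^M_t=1$.

For $m<M$, use Assumption 2 and the identity

$$D_\psi(y,x)-D_\psi(y,x')=D_\psi(x',x)+\langle\nabla\psi(x')-\nabla\psi(x),y-x'\rangle.$$

They give $|d^m_t|\le C\|x^{(t)}_m-x^{(\tau_j)}_m\|$. By (6), almost surely

$$\rho^m_t\le C\bar\eta_M/\bar\eta_m,\qquad|\rho^m_{t+1}-\rho^m_t|\le C\bar\eta_M/(n\bar\eta_m).$$

Summation by parts, with $d^m_{\tau_j}=0$ and (10), yields

$$\mathbb E\sum_t\rho^m_t(d^m_t-d^m_{t+1})\le C\frac{\bar\eta_M}{\bar\eta_m}\max_t\mathbb E|d^m_t|\le Cn\bar\eta_M\sqrt{\frac{\bar\eta_1p_j}{n\bar\eta_m}}\le Cn\bar\eta_M\varepsilon p_j.$$

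The last inequality uses $\bar\eta_m\ge\bar\eta_{M-1}$, (7) and $p_j\ge1$. This proves (11).

*Step 4: an envelope for population $M$ alone.* Let $a=\bar\eta_M/K$, $q_j=k+N-j$ and $\sigma_j=naq_j$. Define

$$U_j=\min_{y\in\mathcal X}\big\{f(y)-f^\star+D_{\psi_M}(y_M,x^{(\tau_j)}_M)/\sigma_j\big\}.$$

For fixed $j<N$, let $y$ be a measurable choice of minimizer, and set $P=D_{\psi_M}(y_M,x^{(\tau_j)}_M)/\sigma_j$. For $\tau_j\le t<\tau_{j+1}$, put

$$Y_t=D_{\psi_M}(x^{(t)}_M,x^{(\tau_j)}_M)/\sigma_j,\qquad Z_t=F_t+Y_t-U_j.$$

The point $x^{(t)}$ is a competitor in the minimum, so $Z_t\ge0$. By Assumption 2 and (10), $\mathbb EY_t\le C\bar\eta_1p_j\le C\varepsilon p_j$. Moreover,

$$\zeta^M_t\big(f(x^{(t)})-f(y)\big)=\zeta^M_t(Z_t+P-Y_t)\ge a(Z_t+P)-C\bar\eta_MY_t.$$

Let $z_j=\min_{\tau_j\le t<\tau_{j+1}}\mathbb EZ_t\ge0$. The window has between $n$ and $3n$ steps, so (11) gives

$$\mathbb ED_{\psi_M}(y_M,x^{(\tau_{j+1})}_M)\le(\sigma_j-na)\,\mathbb EP-naz_j+Cna\varepsilon p_j.$$

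Divide by $\sigma_{j+1}=\sigma_j-na$ and add $\mathbb Ef(y)-f^\star$. We obtain

$$\mathbb EU_{j+1}\le\mathbb EU_j-\frac{z_j}{q_{j+1}}+\frac{C\varepsilon p_j}{q_{j+1}}.$$

Set $Q=\mathbb EU_0+C\varepsilon\sum_{j<N}p_j/q_{j+1}$. Since $U_j\ge0$, every $\mathbb EU_j$ is at most $Q$, and so is $\sum_jz_j/q_{j+1}$.

For the $k$ indices $N-k\le j<N$ we have $q_{j+1}\le2k$, so one of them satisfies $z_j\le2Q$. Since $F_t\le Z_t+U_j$, there is a time $\tau\in[T-(2k+1)n,T)$ with $\bar F_\tau\le3Q$.

It remains to bound $Q$. Taking $y=x^\star$ gives $U_0\le C/(nN\bar\eta_M)$. The weights $1/q_{j+1}$ increase to $1/k$, so summation by parts and (9) give

$$\sum_{j<N}\frac{p_j}{q_{j+1}}\le C\Big(1+\ln\frac Nk\Big)+\frac{2\bar F_{\max}}{k\bar\eta_1}.$$

Inserting the time $\tau$ in (8), we find a constant $C_1\ge1$ such that

$$\bar F_T\le C\Big[\frac1{nN\bar\eta_M}+\varepsilon\Big(1+\ln\frac Nk\Big)+\bar\eta_1(k+\ln T)\Big]+\frac{C_1\varepsilon}{k\bar\eta_1}\bar F_{\max}.\tag{12}$$

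*Step 5: choice of $k$ and $N$.* Let $k=\lceil4C_1\varepsilon/\bar\eta_1\rceil$, so that $\varepsilon\le k\bar\eta_1\le C\varepsilon$. If $k>T/(6n)$, then (8) with $\tau=\lceil T/2\rceil$ already gives $\bar F_T\le CR(T)$. Otherwise take

$$N=\min\big\{\lfloor T/(6n)\rfloor,\ \lceil k\bar\eta_{M-1}/\bar\eta_M\rceil\big\}\ge k.$$

Then $\ln(N/k)\le1+(\alpha_M-\alpha_{M-1})\ln T$. By (7),

$$\frac1{nN\bar\eta_M}\le\frac{12}{T\bar\eta_M}+\frac1{nk\bar\eta_{M-1}}\le\frac{12}{T\bar\eta_M}+C\varepsilon.$$

With (12), we conclude in both cases that $\bar F_T\le CR(T)+\frac14\bar F_{\max}$.

Finally, let $\Lambda_T=\max_{2\le t\le T}\bar F_t/R(t)$. Note that $R(t')\le2R(t)$ for $t/2\le t'\le t$. If the maximum is attained at a time $t>T_0$, the inequality just proved gives $\Lambda_T\le C+\Lambda_T/2$. Otherwise $\Lambda_T\le C$, because $\bar F_t\le D+\Gamma/2$. So $\Lambda_T$ is bounded. ∎

## V. EXAMPLES AND MATCHING LOWER BOUNDS

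**Theorem 3:** Fix $M\ge2$ and exponents as in Assumption 3. There is $c>0$ with the following property. For every large $T$, some instance with deterministic gains satisfies Assumptions 1–3 with $\mu_m=L_m=1$, $D_m=2$, $G=4$, $K=100$, and

$$\bar F_T\ge c\min\big\{1,\ T^{-(1-\alpha_M)}+T^{-\alpha_1}\ln T+T^{-(\beta-\gamma)/2}\big\}.$$

For $M\ge3$, the instance is a routing game with continuous congestion functions. If $\beta\le\gamma$, there is also a single routing game, with step congestion functions and bounded noise, in which $F_t\ge1/192$ for all $t$.

*Proof:* It suffices to give one instance for each term. Unused populations have a single path of their own, of zero cost.

An active population has two paths, with flows $\epsilon_m(1+u_m)$ and $\epsilon_m(1-u_m)$, where $u_m\in[-1,1]$ and $\epsilon_m\le1$. It uses the norm $\|\cdot\|_\infty/\epsilon_m$ and the regularizer $u_m^2/2$. DSMD then reads

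$$u^{(t+1)}_m=\Pi_{[-1,1]}\big(u^{(t)}_m-\eta^m_t\epsilon_m(\hat\ell^{(t)}_{m,1}-\hat\ell^{(t)}_{m,2})\big).$$

Unless stated otherwise, $\epsilon_m=\theta^m_t=1$ and $u^{(1)}_m=0$. Noise is added only to the first path of population 1, and has variance at most one. Let $\omega=T^{-\alpha_1}/2$ and $\chi(r)=\min\{1,\max\{r,0\}/\omega\}$.

*First term.* Population $M$ chooses between two edges with constant costs $g$ and $0$, where $g=1/(2\sum_{t<T}t^{-\alpha_M})$. Then $u^{(T)}_M=-\frac12$, and

$$F_T=g/2\ge\tfrac14(1-\alpha_M)T^{-(1-\alpha_M)}.$$

*Second term.* We adapt the rare-jump construction of Beretta et al. [3, Theorem 3]. Population 1 chooses between two edges, each with cost $\chi(\text{load}-1)$. Then $F_t\ge|u^{(t)}_1|-\omega$.

For $1\le k\le T^{\alpha_1}/4$, the noise at time $T-k$ takes each of the values $\pm2k$ with probability $1/(8k^2)$, independently over $k$. Otherwise the noise is zero. Since $\sum_k1/(4k^2)<\frac12$, with probability at least $1/(8k^2)$ there is exactly one jump, at time $T-k$.

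That jump moves $|u_1|$ to $2k\eta^1_{T-k}\le1$. Each of the remaining $k-1$ steps reduces $|u_1|$ by at most $\eta^1_{T-k}$. On this event $F_T\ge kT^{-\alpha_1}$. Summing over $k$ gives

$$\bar F_T\ge\tfrac18T^{-\alpha_1}\ln(T^{\alpha_1}/4).$$

*Third term.* We may assume $\beta\le\alpha_1+\alpha_{M-1}$, since otherwise the second term dominates. Suppose first that $M\ge3$, and set

$$\epsilon_{M-1}=\epsilon_M=\epsilon:=\tfrac1{16}\min\{1,T^{-(\beta-\gamma)/2}\}.$$

The network has two edges $e_+,e_-$ in series, each with cost $\chi(\text{load}-1-2\epsilon)$. Each of them has a parallel edge of zero cost. The paths are as follows.

- The first path of population 1 uses $e_+$ and avoids $e_-$. Its second path does the opposite.
- The first path of population $m\in\{M-1,M\}$ uses both $e_+$ and $e_-$. Its second path is a private bypass of constant cost $g_m$, where $g_{M-1}=\frac13$ and $g_M=\frac16$.

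Thus $e_\pm$ costs $\chi(\pm u_1+z)$, where $z=\epsilon(u_{M-1}+u_M)$.

Raising $u_{M-1}$ by $\frac12$ and lowering $u_M$ by $\frac12$ leaves $z$ unchanged and lowers $f$ by $\epsilon/12$. Hence

$$|u_{M-1}|,|u_M|\le\tfrac12\quad\Longrightarrow\quad f-f^\star\ge\epsilon/12.\tag{13}$$

We choose the gains and the noise to keep the process in this region.

Divide time into cycles $[t_j,t_{j+1})$, where $t_1=1$, $n_j=\lceil t_j^\beta\rceil$ and $t_{j+1}=t_j+3n_j\le4t_j$. Let $I_t=1$ on the first $n_j$ steps of cycle $j$, and $I_t=0$ on the others. For $m\in\{M-1,M\}$, set $\theta^m_t=1$ when $I_t=1$, and

$$\theta^m_{t_j+n_j+i}=1+A^m_j\,\frac{\min\{i,2n_j-i\}}{n_j},\qquad0\le i<2n_j.$$

Choose $A^m_j$ so that $\sum_t\eta^m_t(I_t-g_m)$ vanishes over the cycle.

At $A^m_j=0$ this sum lies in $[0,n_jt_j^{-\alpha_m}]$, because $t^{-\alpha_m}$ decreases and $g_m\le\frac13$. It is affine in $A^m_j$, with slope at most $-g_mn_j(4t_j)^{-\alpha_m}$. So $0\le A^m_j\le24$. The gains therefore lie in $[1,25]$ and change by at most $24/n_j\le96t^{-\beta}$ per step. This verifies Assumption 3.

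Within each cycle, the partial sums $P^m_t=\sum_{i<t}\eta^m_i(I_i-g_m)$ first increase from zero and then decrease back to zero. Thus

$$0\le P^m_t\le2t_j^{\beta-\alpha_m}\le8t^{\beta-\alpha_{M-1}}.$$

Our assumption on $\beta$ says that $\beta-\alpha_{M-1}\le(\beta-\gamma)/2$. For $t\le T$ it follows that

$$\epsilon P^m_t\le\tfrac12,\qquad\epsilon^2(P^{M-1}_t+P^M_t)\le t^{-\alpha_1}/16.\tag{14}$$

Start from $u^{(1)}_1=1$. Let the noise at time $t$ be $\pm I_{t+1}\eta^1_{t+1}/\eta^1_t$, with independent fair signs. We show by induction that for $t\le T$,

$$|u^{(t)}_1|=I_t\,t^{-\alpha_1},\qquad u^{(t)}_m=-\epsilon P^m_t\quad(m=M-1,M).$$

These hold at $t=1$. If they hold at time $t$, then (14) gives $-t^{-\alpha_1}/16\le z\le0$. When $I_t=0$, both edges $e_\pm$ cost zero. When $I_t=1$, the edge matching the sign of $u_1$ costs one and the other costs zero.

In both cases the path through $e_+$ and $e_-$ costs $I_t$, which gives the formula for $u^{(t+1)}_m$. The noiseless part of the update sends $u_1$ to zero, and the noise then moves it to $\pm I_{t+1}(t+1)^{-\alpha_1}$. This completes the induction. By (13) and (14), $F_t\ge\epsilon/12$ for all $t\le T$.

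If $M=2$, keep the same potential on $[-1,1]^3$, and let population 1 control the first two coordinates. It uses the Euclidean regularizer and the gains constructed for population $M-1$. These gains are at least one, and equal one when $I_t=1$. So the noise is still bounded by one and the induction is unchanged.

Finally, if $\beta\le\gamma$, then $M\ge3$ and $\epsilon=\frac1{16}$ does not depend on $T$. Replace $\chi$ by the indicator of $(0,\infty)$. The induction then holds for all $t$, and gives $F_t\ge1/192$. ∎

The first two examples have constant gains, so the rate in Corollary 1 is exact.

## VI. CONCLUSION

We determined the worst-case convergence exponent of DSMD when populations learn on different time scales and adapt their gains. The examples explain its form. Fluctuations of the fastest population create intermittent congestion. Two slower populations can weight the congested periods differently, and then never complete an exchange of routes that would lower the potential. The obstruction needs both of them to be slow, which is why the second slowest exponent sets the threshold.

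Our bounds match up to constants for constant gains, and for adaptive gains when $\alpha_{M-1}=\alpha_M$. When $\alpha_{M-1}<\alpha_M$, we do not know whether the last logarithm in (1) is necessary. The lower bounds use steep congestion functions, so faster rates may hold under a fixed Lipschitz bound on the costs. The case in which each population has its own exponent $\beta_m$ also remains open.

## APPENDIX

### A. Proof of Proposition 1

Write $x=x^{(t)}$, $x^+=x^{(t+1)}$ and $\zeta=\zeta_t$. Note that $s_t\le s\le2s_t$.

(i) By Young's inequality and strong convexity,

$$|\eta^m_t-\zeta^m|\,\|\hat\ell^{(t)}_m\|_*\|x_m-y_m\|\le\frac{D_{\psi_m}(y_m,x_m)}{2s}+\frac{s(\eta^m_t-\zeta^m)^2}{\mu_m}\|\hat\ell^{(t)}_m\|_*^2.$$

Use this to replace $\eta^m_t$ by $\zeta^m$ on the left of (2). Divide by $\zeta^m$, sum over $m$ and apply (4):

$$B_\zeta(y,x^+)\le\Big(1+\frac1{2s}\Big)B_\zeta(y,x)-\langle\hat\ell^{(t)},x-y\rangle+\frac{b_t}2\sum_m\frac{\|\hat\ell^{(t)}_m\|_*^2}{\mu_m}.$$

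Take $\mathbb E_t$ and use $\langle\ell^{(t)},x-y\rangle\ge f(x)-f(y)$.

(ii) Let $y$ attain $\Phi(x,s\zeta)$, and let $B=B_\zeta(y,x)$. Then $f(x)-f(y)=s\Delta_t+B/s$, so (i) becomes

$$\mathbb E_tB_\zeta(y,x^+)\le(s-\tfrac12)\frac Bs-s\Delta_t+\frac{b_t\Gamma_t}2.$$

Divide by $s-\frac12\in[s/2,s]$ and add $f(y)-f^\star$:

$$\mathbb E_t\Phi\big(x^+,(s-\tfrac12)\zeta\big)\le\Phi(x,s\zeta)-\Delta_t+\frac{b_t\Gamma_t}s\le W_t-\Delta_t+\frac{b_t\Gamma_t}{s_t}.$$

If $s_t\ge1$, then (5) gives $W_{t+1}\le\Phi(x^+,(s-\frac12)\zeta)$, which proves the claim. If $s_t<1$, then $s=1$, and (3) gives

$$W_{t+1}\le F_{t+1}\le\Phi(x^+,\zeta/2)+\frac{b_t}4\sum_m\frac{\|\ell^{(t+1)}_m\|_*^2}{\mu_m}.$$

The extra term has expectation at most $\Gamma b_t/4\le\Gamma b_t/s_t$. We include its conditional expectation in $r_t$.

(iii) Let $\Omega=D/\min_m\zeta^m$. By (3), $W_t\le\Omega/s_t\le2\Omega/s$, so $\lambda=sW_t/(2\Omega)$ lies in $[0,1]$. Test the envelope at $x+\lambda(x^\star-x)$. Convexity and Assumption 2 give

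$$\Phi(x,s\zeta)\le(1-\lambda)F_t+\lambda^2\Omega/s.$$

Since $F_t\ge W_t$, we get $s\Delta_t\ge\lambda W_t-\lambda^2\Omega/s=sW_t^2/(4\Omega)$. ∎

### B. Proof of Proposition 2

By (3), $\bar F_T\le\bar W_T+\Gamma s_Tb_T/2$. Let

$$v_t=\bar W_t-2\Gamma\sum_{i=\tau}^{t-1}\frac{b_i}{s_i}.$$

Proposition 1(ii) shows that $v_t$ is nonincreasing, which proves the first claim.

For the second claim we may assume $v_T>0$, so that $0<v_t\le\bar W_t$ on $[\tau,T]$. Proposition 1(iii) and Jensen's inequality give

$$v_{t+1}\le v_t-\frac a{4D}v_t^2\le v_t-\frac a{4D}v_tv_{t+1}.$$

Hence $1/v_{t+1}\ge1/v_t+a/(4D)$. Summing gives $v_T\le4D/(a(T-\tau))$. ∎
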